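# Distributed Stochastic Gradient Descent With Compressed and Missed Broadcasts: The Optimal Speedup in High Dimension, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A worker that loses its connection also misses the compressed updates that keep its model synchronized. We determine what this costs in smooth nonconvex optimization with identically distributed data. Each worker is connected in each iteration independently with probability $1/\tau$, and then receives at most $R$ bits per parameter. Let $K$ be the iteration count of exact gradient descent, and let there be $S\ge1$ times as many workers as one accurate gradient estimate requires. Without compression, $O(K(1+\tau/S))$ iterations suffice. We prove that with compression the optimal count is $K(1+\tau/m)$, where
$$m=\min_{j\in\{1,2,\dots\}}S^{1/j}\,2^{R(j-1)/2}.$$
Both bounds hold up to a factor $O(1+(\log S)/R)$, provided that the dimension, the noise and $K$ are large enough. The speedup $m$ is linear in $S$ up to $S=2^R$, then follows a square root, then a cube root, and so on. For fixed $R$ it has order $2^{\sqrt{2R\log_2S}}$, which is below every power of $S$. The lower bound covers all randomized protocols and all encodings. The upper bound uses one common broadcast and no acknowledgments.

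**INDEX TERMS** Compressed and skipped communication, distributed stochastic gradient descent, lower bounds, partial participation.

## I. INTRODUCTION

Distributed stochastic gradient descent (DSGD) can save communication in two ways. It can shorten its messages to a few bits per parameter in both directions [2], [3], and it can let machines skip iterations. Phuong, Phong and Fukushima [1] combine the two in CompSkipDSGD. Their skips model unexpected losses of connectivity, and they emphasize that the workers nevertheless stay synchronized.

That synchronization comes from line 10 of their algorithm: every worker receives every broadcast, even in an iteration that it skips. A broken connection usually fails in both directions. The returning worker then holds an old model, and one short message may not repair it.

This difficulty is known in federated learning. Remedies include downloading the missed updates [4], [5], downloading a reference model in advance [6], and selecting the same workers repeatedly [7]. They require additional traffic or control over who participates.

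Existing lower bounds do not say whether such remedies are necessary. Those in [8]–[11] concern connected workers and prescribed compressors. In particular, Tyurin's bound on server-to-worker communication [10] applies to zero-respecting algorithms with random sparsification. The information-theoretic bounds in [12] concern compressed gradients.

We therefore ask how fast any method can be when the server's messages are short and a skipping worker does not hear them.

### A. OUR CONTRIBUTION

We answer this question for independent outages and identically distributed data, in the parameter range (2) below.

- **Compression and skipping conflict.** With permanent connections, one bit per parameter is enough. With uncompressed messages, the speedup stays linear up to $S=\tau$. Under both constraints, linear speedup at a given $S\le\tau$ requires $\log_2S-O(1)$ bits per parameter, and this many suffice.
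- **We find the whole trade-off, up to logarithmic factors.** The lower bound allows unlimited uploads and memory, local steps, individual messages, and advance knowledge of all outages.
- **A new algorithm, ResyncDSGD, attains it.** The server broadcasts its model at several resolutions in turn. A worker contributes when the messages it happened to hear locate the model accurately enough.

**TABLE 1.** Results on compressed server messages.

| Paper | Workers miss broadcasts? | Lower bound covers |
|---|---|---|
| [1]–[3] | no | none given |
| [4]–[7] | yes | no bound on catch-up cost |
| [8]–[11] | no | prescribed compressors |
| This paper | yes | all protocols and encodings |

The formula for $m$ has a simple explanation. Put $B=2^R$. A worker's uncertainty about the model grows with every step it misses, and one message divides that uncertainty by $B$. To be useful now, the worker should have been connected once in the last $B$ steps, twice in the last $B^2$ steps, and so on. If the server makes $m$ steps per $\tau$ iterations, this has probability about $\prod_{i=1}^{j-1}(B^i/m)$, where $B^{j-1}\le m<B^j$. Collecting enough gradients for each step then requires $(S/m)\prod_{i=1}^{j-1}(B^i/m)\approx1$, which is the formula.

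The main task is to show that no protocol avoids this calculation, for example by averaging gradients taken at inaccurate models.

Several ingredients are borrowed. Randomly rotated chains come from [13], and hiding the next link behind a rare event comes from [14]. Our code is a form of Wyner–Ziv coding [15], which has been used for distributed learning in [16], [17]. The balance between drift and message size is familiar from control theory [18], [19]. To our knowledge, the speedup formula and the hard instance, which has narrow gates and links of many lengths, are new.

## II. ResyncDSGD AND ITS ANALYSIS

There are $M$ workers and one server. They share a clock, a starting point $x_0\in\mathbb R^d$ and public randomness. In each iteration, each worker is *connected* with probability $p=1/\tau$, independently of everything else. A connected worker performs a *session*:

1. It receives at most $Rd$ bits from the server.
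2. It makes at most $H$ stochastic gradient queries, at points of its choice.
3. It uploads a message of any length.

Here $R$ and $H$ are positive integers. A disconnected worker is idle; Section III-C treats workers that keep computing. Workers communicate only with the server, which may skip by sending the empty message. A *protocol* is any rule for choosing the messages, the queries and the server's final output.

**Assumption 1:** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2:** A query at $x$ returns only a vector $g$, drawn with fresh randomness, such that $\mathbf E g=\nabla f(x)$ and $\mathbf E\|g-\nabla f(x)\|^2\le\sigma^2$.

A protocol *solves the problem in $T$ iterations* if, on every instance satisfying these assumptions, its output $\bar x$ has $\|\nabla f(\bar x)\|\le\varepsilon$ with probability at least $2/3$. Define
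$$K=\frac{L\Delta}{\varepsilon^2},\qquad V=\frac{\sigma^2}{H\varepsilon^2},\qquad S=\frac MV,\qquad B=2^R.$$
Thus $V$ sessions estimate one gradient to accuracy $\varepsilon$. For $S\ge1$, let $j$ be the largest positive integer with $B^{j(j-1)/2}\le S$, and let $m=S^{1/j}B^{(j-1)/2}$. Comparing consecutive values of $j$ shows that $m$ is the minimum in the abstract. The definitions give
$$m^j=SB^{j(j-1)/2},\qquad B^{j-1}\le m<B^j,\qquad j^2\le1+\frac{4\log_2S}{R}.\tag{1}$$

Algorithm 1 uses the following parameters, where $C_0$ is a large absolute constant:
$$\theta=\frac1{32j},\qquad \bar B=\frac{B}{(1+\theta)^3},\qquad r=\frac{\varepsilon}{100L},\qquad h=\frac{\theta r}4,\qquad n_0=\frac{C_0V}4,$$
$$D=8j\Big\lceil C_0\Big(1+\frac\tau m\Big)\Big\rceil,\qquad U=\lceil C_0jK\rceil,\qquad \ell_i=D\bar B^{\,i},\qquad A_i=r\bar B^{\,i+1}.$$

Each iteration has a *level*. Write $t-1=4j(a-1)+e$ with $0\le e<4j$, and let $2^\alpha$ be the largest power of two dividing $a$. The level of $t$ is $e+4j\alpha$. Level $i$ therefore recurs with period $P_i=8j\,2^{\lfloor i/(4j)\rfloor}$.

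---

**Algorithm 1** Distributed SGD With Resynchronization (ResyncDSGD)

1. **Initialize:** the server sets $x=x_0$. Each worker sets $(z_i,s_i)=(x_0,0)$ for all levels $i\ge0$.
2. **for** $t=1,\dots,UD$, with $i$ the level of $t$, **do**
3. &emsp;**Server:** broadcast $\mathsf{Enc}(x;A_i)$.
4. &emsp;**Each connected worker with $t-s_{i+1}\le\ell_{i+1}$:**
5. &emsp;&emsp;set $z_i=\mathsf{Dec}(\text{message},z_{i+1};A_i)$ and $s_i=t$;
6. &emsp;&emsp;if $i=0$, average $H$ stochastic gradients at $z_0$ and upload $\mathcal C(\text{average})$.
7. &emsp;**Server, if $D$ divides $t$:** if the last $D$ iterations brought at least $n_0$ uploads, with mean $\hat g$, set $x\leftarrow x-h\hat g/\|\hat g\|$, where $0/0=0$.
8. **end for**

---

The pair $(z_i,s_i)$ is a worker's latest estimate at resolution $i$, together with its date. The code in lines 3 and 5 is given in Lemma 1 and is drawn afresh in each iteration. Its encoder does not need to know the worker's estimate.

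In line 6, $\mathcal C$ is any unbiased compressor with $\mathbf E\|\mathcal C(v)-v\|^2\le\|v\|^2$. QSGD [20] provides one with $O(d)$ bits and one scalar.

The $D$ iterations between executions of line 7 form an *epoch*, which is *full* if it brings at least $n_0$ uploads. The output is the model used in a uniformly chosen full epoch, or $x_0$ if there is none.

**Theorem 1:** There are absolute constants $c,C>0$ such that the following holds under Assumptions 1 and 2. Suppose that
$$M\ge V\ge Cj,\qquad K\ge Cjm,\qquad d\ge CK^4\ln(KMH\tau).\tag{2}$$

**(a)** ResyncDSGD solves the problem in at most $Cj^2K(1+\tau/m)$ iterations.

**(b)** Every protocol with fewer than $cj^{-2}K(1+\tau/m)$ iterations succeeds with probability at most $1/5$ on some instance. This holds even if the server sends different messages to different workers and all parties know the connection pattern in advance.

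For any given $S,R,H,\tau,L,\Delta,\sigma$, condition (2) holds when $\varepsilon$ is small, $M=SV$, and $d$ is large.

*Proof of (a):* The number of iterations is $T=UD\le Cj^2K(1+\tau/m)$.

**Step 1: the estimates are accurate.** Let $x^{(t)}$ be the model in iteration $t$, with $x^{(0)}=x_0$. We claim that, unless a decoding fails,
$$\|z_i-x^{(s_i)}\|\le\frac{r\bar B^{\,i}}{1+\theta}\quad\text{for every worker and every }i.\tag{3}$$
This holds initially. When line 5 is executed, the server has moved at most $\ell_{i+1}/D+1\le2\bar B^{\,i+1}$ times since iteration $s_{i+1}$. Hence
$$\|z_{i+1}-x^{(t)}\|\le r\bar B^{\,i+1}\Big(\frac1{1+\theta}+\frac\theta2\Big)\le A_i.$$
By Lemma 1, the new error is at most $(1+\theta)^2A_i/B=r\bar B^{\,i}/(1+\theta)$. This proves (3).

There are at most $MT$ decodings. By Lemma 1 and (2), all succeed with probability at least $0.99$. From now on we analyze the process in which a failed decoding is replaced by the true model. In this process, every query is within distance $r$ of the current model.

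**Step 2: many epochs are full.** By Lemma 2, each epoch is full with probability at least $1-16/V\ge19/20$. By Markov's inequality, at least $U/2$ epochs are full with probability at least $0.9$. Condition on a connection pattern with this property. The pattern determines who uploads and when.

**Step 3: descent.** Consider a full epoch with model $x$, and put $G=\|\nabla f(x)\|$. Each upload has conditional mean within $Lr=\varepsilon/100$ of $\nabla f(x)$. Its conditional variance is at most $2V\varepsilon^2+(G+\varepsilon)^2$. For large $C_0$, conditionally on the start of the epoch,
$$\mathbf E\|\hat g-\nabla f(x)\|\le\frac{\varepsilon}{100}+\frac{\sqrt{2V}\varepsilon+G+\varepsilon}{\sqrt{n_0}}\le\frac{\varepsilon}{50}+\frac G4.$$
As usual for normalized steps (compare [21]), $\langle\nabla f(x),\hat g/\|\hat g\|\rangle\ge G-2\|\hat g-\nabla f(x)\|$. By smoothness, the next model $x^+$ satisfies
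$$\mathbf E f(x^+)\le f(x)-\frac{hG}2+\frac{h\varepsilon}{25}+\frac{Lh^2}2\le f(x)-\frac{hG}2+\frac{h\varepsilon}{20}.$$
Summing over the full epochs gives
$$\mathbf E\|\nabla f(\bar x)\|\le\frac{\varepsilon}{10}+\frac{4\Delta}{hU}\le\frac\varepsilon5.$$
By Markov's inequality, the total failure probability is at most $0.01+0.1+0.2<1/3$. ∎

*Proof of (b):* We may assume $x_0=0$. For $c\le1/2$, the number of iterations satisfies $T\le K\tau$.

**Step 1: the function.** Let $Q'$ be a positive multiple of $B^{j-1}$, to be chosen below, and let $Q=Q'+1$. For $1\le k\le Q$, let $J_k$ be the largest $i\le j-1$ such that $B^i$ divides $k-1$. *Link $k$* has length $n_k=B^{J_k}$. The total length is
$$N=\sum_kn_k\le\sum_{i<j}B^i\Big(\frac{Q'}{B^i}+1\Big)\le3jQ'.\tag{4}$$

Draw a uniformly random orthonormal family $a_1,b_1,\dots,a_Q,b_Q$ in $\mathbb R^d$, and put $u_k=(a_k+b_k)/\sqrt2$. For $v\in\{0,1\}^Q$, define the vertex $x_v=\sum_kv_kn_ku_k$. The *gate* of $v$ is the open ball of radius $1/32$ around $x_v$. The gates are disjoint. For $v\ne\mathbf 1$, let $k(v)$ be the position of the first zero of $v$.

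Let $\eta$ be the small absolute constant of Lemma 3, and let $\delta=\eta/(200N^2)$. Define
$$c_k(t)=\min\{\max\{t,0\},n_k\},\qquad \varphi_k(t)=2\int_0^tc_k(y)\,dy,$$
$$\psi_k(t)=\int_0^t\max\{0,\min\{y,1,n_k-y\}\}\,dy,\qquad \zeta_k(x)=\langle u_k,x\rangle-\delta\sqrt{1+\|x\|^2}.$$
Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/64]$ and $0$ on $[1/32,\infty)$. The objective is $f=F+\Gamma$, where
$$F(x)=\Big(1+\|x\|^2-\sum_k\varphi_k(\zeta_k(x))\Big)^{1/2}-\sum_k\psi_k(\zeta_k(x)),$$
$$\Gamma(x)=-\eta\sum_{v\ne\mathbf 1}\chi(\|x-x_v\|)\,\langle a_{k(v)},x-x_v\rangle .$$
The gradient of $F$ is small only near the vertices. Inside each gate except the last, $\Gamma$ supplies a descent direction. This direction is $a_k$ rather than $u_k$, so observing it exactly does not locate the next gate.

**Step 2: the oracle and the scaling.** A query at $x$ returns
$$g=\nabla F(x)+\frac{\xi}{q}\nabla\Gamma(x)+\nu,\qquad \xi\sim\mathrm{Bernoulli}(q),\quad \nu\sim\mathcal N\Big(0,\frac{s^2}{2d}I\Big),\tag{5}$$
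where $s^2=\eta^2HV/16$ and $q=2/s^2$. By (2), $s^2\ge288jH$. Independent pairs $(\xi,\nu)$ are assigned in advance to all $MTH$ possible queries. The oracle is unbiased, and its variance is at most $s^2$ because $\|\nabla\Gamma\|\le1$.

Let $L_0$ be the smoothness constant in Lemma 3, and put $\lambda=4\varepsilon/\eta$. Consider the function
$$x\mapsto\frac{\lambda^2L_0}{L}\,f\Big(\frac{Lx}{\lambda L_0}\Big)$$
with oracle $\lambda g$. It is $L$-smooth, and the oracle has variance at most $\sigma^2$. By Lemma 3, its initial gap is at most $\Delta$ if $N\le c_0K$, where $c_0=\eta^2/(32L_0)$. Its $\varepsilon$-stationary points all correspond to points in the gate of $\mathbf 1$.

Choose $Q'$ as the largest multiple of $B^{j-1}$ that does not exceed $c_0K/(3j)$. By (1), (2) and (4),
$$Q'\ge\frac{c_0K}{6j},\qquad N\le c_0K.\tag{6}$$
It remains to bound the probability that a protocol using (5) outputs a point in the gate of $\mathbf 1$.

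**Step 3: only recently connected workers reach a gate.** A query *opens link $k$* if it lies in a gate with $k(v)=k$ and its coin $\xi$ equals $1$. Let $t_k$ be the first iteration in which this happens. By Lemma 4, both of the following hold with probability at least $0.9$.

- If the output lies in the gate of $\mathbf 1$, then every link has been opened.
- If a worker queries a gate with $v_k=1$ in iteration $t$, then it has at least $J_k+1$ sessions in $(t_k,t]$.

Suppose that both hold and that the protocol succeeds. A query that opens link $k+1$ lies in a gate with $v_1=\dots=v_k=1$. Therefore $t_1<t_2<\dots<t_Q\le T$, and in particular $T\ge Q'$.

**Step 4: counting.** Put $D_*=2jT/Q'$. For each $i<j$, split $\{1,\dots,Q'\}$ into consecutive blocks of $B^i$ links. Call the block starting at $k'$ *slow* if $t_{k'+B^i}-t_{k'}>D_*B^i$.

For each $i$ there are at most $T/(D_*B^i)$ slow blocks, and they contain at most $Q'/(2j)$ links. So at least $Q'/2$ links lie in no slow block.

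Let $k$ be such a link, and take a session in iteration $t_{k+1}$ that opens link $k+1$. The block of size $B^i$ containing $k$ starts at a link $k'$ with $J_{k'}\ge i$. By Step 3, the worker has at least $i+1$ sessions in $(t_{k'},t_{k+1}]$. This interval has length at most $D_*B^i$. The session therefore has two properties:

- For each $1\le i<j$, the worker's $i$-th previous session took place at most $D_*B^i$ iterations earlier.
- At least one of its $H$ preassigned coins equals $1$.

Let $Z$ count all sessions with these properties. The iterations $t_{k+1}$ are distinct, so $Z\ge Q'/2$.

However, $Z$ depends only on the connection pattern and the coins, which the protocol does not control. A union bound over the dates of the $j-1$ previous sessions gives
$$\mathbf EZ\le MT\,p\,Hq\prod_{i=1}^{j-1}(pD_*B^i)=\frac{Q'}{2j}\,C_1\,(pD_*m)^j,\qquad C_1=\frac{32}{\eta^2}.$$
Here we used $MHq=C_1S$ and (1). If $pD_*m\le1/(10C_1)$, then $\Pr(Z\ge Q'/2)\le1/10$.

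The success probability is therefore at most $1/5$ whenever
$$T<\max\Big\{Q',\ \frac{Q'\tau}{20C_1jm}\Big\}.$$
Some fixed orthonormal family has success probability no larger than this average. Together with (6), this proves (b). ∎

## III. CONSEQUENCES

All statements in this section assume (2).

### A. THE EFFECT OF THE NUMBER OF WORKERS

Table 2 lists the first ranges of the formula. For each fixed $j$, the two bounds of Theorem 1 match up to constants.

**TABLE 2.** The speedup $m$ in the optimal iteration count $\Theta(K(1+\tau/m))$.

| Range of $S$ | $j$ | $m$ |
|---|---|---|
| $1\le S<2^R$ | 1 | $S$ |
| $2^R\le S<2^{3R}$ | 2 | $2^{R/2}S^{1/2}$ |
| $2^{3R}\le S<2^{6R}$ | 3 | $2^{R}S^{1/3}$ |
| $2^{6R}\le S<2^{10R}$ | 4 | $2^{3R/2}S^{1/4}$ |

For all $S>1$,
$$\sqrt{2R\log_2S}-\frac R2\le\log_2m\le\sqrt{2R\log_2S}.\tag{7}$$
The left inequality is the inequality of arithmetic and geometric means. The right one follows by taking the index $\lceil\sqrt{2(\log_2S)/R}\rceil$ in the minimum.

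The outage term $\tau/m$ falls to $1$ when $m=\tau$. Without compression, the corresponding point is reached with $V\tau$ workers. For fixed $R$ and $\tau\to\infty$, (7) shows that it takes
$$M=V\,\tau^{(1+o(1))\log_2\tau/(2R)}$$
workers, which is superpolynomial in $\tau$.

### B. THE EFFECT OF THE MESSAGE SIZE

**Corollary 1:** Let $S\le\tau$. The uncompressed iteration count $O(K\tau/S)$ is attainable if and only if $R\ge\log_2S-O(1)$.

*Proof:* If $S<B$, then $j=1$ and $m=S$, so Theorem 1(a) applies. Otherwise $B\le m\le\sqrt{SB}$, and $j(j-1)/2\le1+\log_2(S/B)$.

If $S/B$ is bounded, so are $j$ and $S/m$, and Theorem 1(a) applies again. Conversely, by Theorem 1(b), a count of $O(K\tau/S)$ forces
$$\sqrt{S/B}\le S/m=O(j^2)=O(1+\log(S/B)).$$
Hence $S/B$ is bounded. ∎

When $\tau=1$, Theorem 1(a) applied to $\lceil V\rceil$ of the workers gives $O(K)$ iterations with $R=1$. The extra bits in Corollary 1 are therefore caused by the missed broadcasts.

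### C. THE EFFECT OF COMPUTING DURING A SKIP

In [1], a skipping worker continues to compute. Suppose that our workers may make $H$ queries in every iteration, connected or not.

Put $\Theta_0=\lceil\tau\ln(10MK\tau)\rceil$. With probability at least $0.9$, no worker misses $\Theta_0$ consecutive iterations among the first $K\tau$. A worker can postpone its offline queries to its next session without changing any message. This gives a protocol in our model with $\Theta_0H$ queries per session and success probability at least $2/3-1/10>1/5$.

Theorem 1(b) thus applies with $H$ replaced by $\Theta_0H$, provided that (2) holds for the new parameters. The speedup in that bound is at most $2^{\sqrt{2R\log_2(\Theta_0S)}}$.

### D. THE COST OF ENCODING

The code of Lemma 1 is not computationally efficient. If the server tracks each worker's estimates and sends individual messages, an explicit code can replace it.

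Round $x-z$ to the cubic grid with step $2A/(B\sqrt d)$. The error is at most $A/B$, and the absolute values of the resulting integers sum to at most $d(B+1)/2$. For each integer, send its sign, its $R$ low bits, and the remaining quotient in unary. This takes at most $(R+3)d$ bits and linear time. Three extra bits per parameter therefore give the guarantee of Theorem 1(a) with an efficient code.

## IV. CONCLUSION

For identically distributed data and independent outages, in the range (2), we have determined the iteration complexity of DSGD with compressed and missed broadcasts up to logarithmic factors. With a fixed number of bits per parameter, additional workers eventually give only a subpolynomial speedup, whatever the protocol.

The effect begins when the number of workers exceeds $2^RV$, so it concerns large populations of rarely connected devices. Removing the factors $j^2$, lowering the required dimension, and treating correlated outages remain open.

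## APPENDIX: HELPING LEMMAS

We use the standard bound $\Pr(\langle u,e\rangle\ge t)\le e^{-nt^2/2}$, where $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|e\|\le1$ and $0<t\le1/2$ [22].

**Lemma 1:** Let $A>0$ and $0<\theta\le1/2$. There is a public random code with $Rd$-bit messages such that, for any fixed $x,z$ with $\|x-z\|\le A$,
$$\|\mathsf{Dec}(\mathsf{Enc}(x;A),z;A)-x\|\le(1+\theta)^2A/B,$$
except with probability at most $e^{-d}+2e^{-d\theta^2/2}+d(1+\theta)^{-d/2}$.

*Proof:* Define $\rho>0$ by $A^2+\rho^2=B^2\rho^2/(1+\theta)^2$. Draw a homogeneous Poisson process in $\mathbb R^d$ with an average of $d$ points in each ball of radius $\rho$. Give the points independent uniform $Rd$-bit labels. The encoder sends the label of the point $y$ nearest to $x$.

Except with probability $e^{-d}$, we have $\|y-x\|\le\rho$. The direction of $y-x$ is uniform. So, except with probability $2e^{-d\theta^2/2}$,
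$$|\langle y-x,z-x\rangle|\le\theta\|y-x\|\,\|z-x\|.$$
On these two events, for all real $\alpha,\beta$,
$$\|\alpha(y-x)+\beta(z-x)\|^2\le(1+\theta)(\alpha^2\rho^2+\beta^2A^2).\tag{8}$$
In particular, $\|y-z\|\le B\rho/\sqrt{1+\theta}$.

The decoder searches the ball of this radius around $z$ for a point with the received label. Given $y$, the other points form a Poisson process outside a ball around $x$. The expected number of false candidates is therefore at most
$$d\,B^d(1+\theta)^{-d/2}\,2^{-Rd}=d(1+\theta)^{-d/2}.$$
Having found $y$, the decoder returns $(A^2y+\rho^2z)/(A^2+\rho^2)$. By (8), the squared error is at most
$$(1+\theta)\frac{A^2\rho^2}{A^2+\rho^2}=\frac{(1+\theta)^3A^2}{B^2}.\qquad∎$$

**Lemma 2:** If $C_0\ge6$, each epoch of Algorithm 1 is full with probability at least $1-16/V$.

*Proof:* Fix a worker. Call it *ready* at an iteration $t$ of level $i$ if $t-s_{i+1}\le\ell_{i+1}$. This event depends only on its connections at iterations of level greater than $i$. Let $\pi_i$ be the smallest probability of being ready at an iteration of level $i$ within the run, with $\pi_i=1$ if there is no such iteration. Then $\pi_i=1$ for all large $i$.

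Put $\lambda_i=p\lfloor\ell_i/P_i\rfloor$, and let $t$ have level $i$. If $t\le\ell_{i+1}$, the worker is ready. Otherwise, with probability at least $1-e^{-\lambda_{i+1}}$, it was connected at some iteration of level $i+1$ in $[t-\ell_{i+1},t)$. Condition on its connections at that level. If it was ready at the last such iteration, it is ready at $t$. Hence
$$\pi_i\ge(1-e^{-\lambda_{i+1}})\pi_{i+1},\qquad\text{and so}\qquad \pi_0\ge\prod_{i\ge1}(1-e^{-\lambda_i}).$$

We have
$$\frac{\ell_i}{P_i}\ge\frac D{8j}\big(\bar B\,2^{-1/(4j)}\big)^i\ge1,\qquad \bar B\,2^{-1/(4j)}\ge B\,(3/4)^{1/j}\ge\frac32.$$
It follows that $\lambda_i\ge2B^i/m$ for $i\le j$. Since $m<B^j$, it also follows that $\lambda_i\ge2(3/2)^{i-j}$ for $i\ge j$. We bound the product in three ranges:

- For $1\le i\le j-2$, we have $B^i/m\le1/2$, so the factor is at least $B^i/m$.
- For $i=j-1\ge1$, we have $B^i/m\le1$, so the factor is at least $0.86\,B^i/m$.
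- The factors with $i\ge j$ have product at least $1-\sum_{a\ge0}e^{-2(3/2)^a}\ge0.8$.

By (1),
$$\pi_0\ge\frac12\prod_{i=1}^{j-1}\frac{B^i}m=\frac m{2S}.$$

An epoch has $D/(8j)$ iterations of level $0$, and $\lambda_0=pD/(8j)\ge C_0/m$. The number $n$ of uploads in the epoch therefore satisfies
$$\mathbf En\ge M\lambda_0\pi_0\ge\frac{\lambda_0mV}2\ge2n_0.$$
An upload at one iteration is independent of the worker's connections at the other iterations of level $0$. So the number $Y$ of uploads by one worker satisfies $\mathbf EY^2\le(1+\lambda_0)\mathbf EY$. Different workers are independent, and Chebyshev's inequality gives
$$\Pr(n<n_0)\le\frac{4(1+\lambda_0)}{\mathbf En}\le\frac8{C_0V}+\frac8{mV}\le\frac{16}V.\qquad∎$$

Below, $F^{-k}$ denotes $F$ with the terms $\varphi_k$ and $\psi_k$ deleted. It involves neither $a_k$ nor $b_k$.

**Lemma 3:** There are absolute constants $\eta\in(0,1)$ and $L_0\ge1$ such that:

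1. The function $f$ is $L_0$-smooth, $f(0)-\inf f\le2N$, and $\|\nabla\Gamma\|\le1$.
2. Outside the gate of $\mathbf 1$, $\|\nabla f\|\ge\eta/2$.
3. Everywhere, $\|\nabla F-\nabla F^{-k}\|\le6$. The two gradients agree where $\zeta_k\le0$, and $\zeta_k>0$ on every gate with $v_k=1$.

*Proof:* The terms of $\Gamma$ vanish outside their disjoint gates, and their first two derivatives are $O(\eta)$. Choose $\eta\le1/256$ so that $\|\nabla\Gamma\|\le1/256$.

Write $z_k=\langle u_k,x\rangle$ and $e=x/\sqrt{1+\|x\|^2}$. Put
$$W=1+\|x\|^2-\sum_k\varphi_k(\zeta_k),\qquad y=\tfrac12\nabla W=x-\sum_kc_k(\zeta_k)(u_k-\delta e).$$
Then
$$\nabla F=\frac y{\sqrt W}-\sum_k\psi_k'(\zeta_k)(u_k-\delta e).\tag{9}$$
Since $\varphi_k(t)=2tc_k(t)-c_k(t)^2$ and $z_k\ge\zeta_k$,
$$\Big\|x-\sum_kc_k(\zeta_k)u_k\Big\|^2\le W-1.$$
Thus $W\ge1$ and $\|y\|\le\sqrt W+\delta N\le2\sqrt W$.

*Part 1.* The functions $c_k$, $\psi_k'$ and $e$ are $1$-Lipschitz. The matrix with columns $u_k-\delta e$ has norm at most $1+\delta\sqrt Q$. Hence $y$ is $3$-Lipschitz, and the sum in (9) is $2$-Lipschitz.

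Almost everywhere, the derivative of $y/\sqrt W$ is $y'/\sqrt W-yy^\top/W^{3/2}$, which has norm at most $7$. This proves smoothness. Finally, $f(0)=1$ and $f\ge-N$.

*Part 2.* First let $\|x\|\ge10N$, so that $\Gamma$ vanishes near $x$. We have $\|y-x\|\le2N$ and $\sqrt W\le1.1\|x\|$. Also, $\langle u_k-\delta e,x\rangle\le\zeta_k+\delta$, and $\psi_k'(\zeta_k)$ vanishes unless $\zeta_k\le n_k$. Therefore
$$\langle\nabla F,x\rangle\ge\frac{0.8}{1.1}\|x\|-2N\ge\frac{\|x\|}2.$$

Now let $\|x\|\le10N$, and let a subscript $0$ indicate the same expressions with $\delta=0$. From $|\zeta_k-z_k|\le11\delta N$ we get $\|y-y_0\|\le12\delta N^2$ and $0\le W-W_0\le22\delta N^2$. The sum in (9) changes by at most $12\delta N^2$. Consequently
$$\|\nabla F-\nabla F_0\|\le35\delta N^2\le\eta/5.$$

The vector $y_0$ is $x$ minus its projection onto the box spanned by the vertices, and $W_0=1+\|y_0\|^2$. It is orthogonal to each $u_k$ with $0<z_k<n_k$. So
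$$\|\nabla F_0\|^2=\frac{\|y_0\|^2}{1+\|y_0\|^2}+\sum_{k:\,0<z_k<n_k}\min\{1,z_k,n_k-z_k\}^2\ge\frac12\min\Big\{1,\min_v\|x-x_v\|^2\Big\}.$$
If $x$ is at least $1/64$ away from every vertex, this gives
$$\|\nabla f\|\ge\frac1{64\sqrt2}-\frac1{256}-\frac\eta5\ge\frac\eta2.$$

Otherwise $\|x-x_v\|<1/64$ for some $v\ne\mathbf 1$. Let $k=k(v)$. Then $z_k<n_k$, which gives $\langle\nabla F_0,u_k\rangle\le0$. Moreover, $\nabla\Gamma=-\eta a_k$. Hence
$$\langle\nabla f,u_k\rangle\le-\frac\eta{\sqrt2}+\frac\eta5\le-\frac\eta2.$$

*Part 3.* The first term of (9) has norm at most $2$, both for $F$ and for $F^{-k}$. The two sums differ by one term of norm at most $2$. If $\zeta_k\le0$, then $c_k$, $\varphi_k$ and $\psi'_k$ all vanish at $\zeta_k$. On a gate with $v_k=1$, we have $\zeta_k\ge31/32-\delta(N+2)>0$. ∎

**Lemma 4:** Assume (2) and $T\le K\tau$. For every protocol using the oracle (5), the two statements in Step 3 of the proof of Theorem 1(b) hold with probability at least $0.9$.

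*Proof:* Fix the connection pattern and the protocol's own randomness. Order the queries by iteration, worker and local step. Set $t_k=\infty$ if link $k$ is never opened. Call a point a *$k$-hit* if it lies in a gate with $v_k=1$.

**Unopened links stay hidden.** For each $k$, define a *shadow run* with the same pairs $(\xi,\nu)$ as the real run. Its oracle replaces $F$ by $F^{-k}$ and keeps only the terms of $\Gamma$ with $v_k=0$ and $k(v)\ne k$. This run does not involve $a_k$ or $b_k$.

Let $\mathcal L_k$ be the event that one of its queries, or its output, has $\zeta_k>0$. Given the other $2Q-2$ vectors, $u_k$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\Pr(\mathcal L_k)\le(MTH+1)\,e^{-(d-2Q)\delta^2/2}.\tag{10}$$

Suppose that $\mathcal L_k$ does not occur. By Lemma 3(3) and induction over the queries, the real and shadow runs agree until the answer to the first query that opens link $k$. No $k$-hit occurs before that answer. If the link is never opened, the output is not a $k$-hit either. This gives the first statement.

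**A few messages do not locate a gate.** Fix $k$, a worker and an iteration $t$. The *window* consists of the worker's session at $t$, if there is one, and its next $J_k$ sessions. It contains at most $jH$ queries. Let $\mathcal H$ be the event that $\mathcal L_k$ does not occur, $t_k\ge t$, and a query in the window is a $k$-hit. We show that
$$\Pr(\mathcal H)\le2e^{-d/4}.\tag{11}$$

Condition on all coins $\xi$, all noise before iteration $t$, and all vectors of the family except $b_k$. Then $b_k$ is uniform on the unit sphere of a space of dimension $d'=d-2Q+1$. The worker's state in the shadow run, just before the queries of iteration $t$, is now fixed. On $\mathcal H$ it equals the real state.

For $\rho\le1$, a ball of radius $\rho$ covers at most a fraction $2(2\rho)^{d'-1}$ of this sphere. Indeed, scale the covered set by all factors in $[1-\rho,1]$. The result lies in a ball of radius $2\rho$. Its volume, relative to the unit ball, is at least $\rho$ times the covered fraction.

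A fixed point is a $k$-hit only if $b_k$ lies in one of at most $2^Q$ fixed balls of radius $\sqrt2/(32n_k)$. This has probability at most
$$\omega=2^{Q+1}(8n_k)^{-(d-2Q)}.$$

The worker's next $J_k$ messages form one of at most $2^{(Rd+1)J_k}\le2^jn_k^d$ sequences. Fix one sequence, and simulate the worker through the window from its shadow state, using these messages. We compare two oracles:

- The true oracle is (5).
- The reference oracle replaces $F$ by $F^{-k}$ and keeps all terms of $\Gamma$ with $v_k=0$.

The reference oracle does not involve $b_k$. Under it, a $k$-hit has probability at most $jH\omega$.

Before the first $k$-hit, the answers of the two oracles are Gaussian with the same covariance. Their means differ by $\mu=\nabla F-\nabla F^{-k}$, and $\|\mu\|\le6$. The likelihood ratio of the answers preceding the first $k$-hit, or of all answers if there is none, is
$$\Lambda=\prod\exp\Big(\frac{2d}{s^2}\Big(\langle\mu,\nu\rangle+\frac{\|\mu\|^2}2\Big)\Big).$$
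Under the true oracle, a $k$-hit together with $\Lambda\le e^{d/2}$ therefore has probability at most $e^{d/2}jH\omega$.

On $\mathcal H$, the real worker follows one of these simulations, however the server chooses its messages. Let $\Lambda$ now denote the same product along the real run. Summing over the message sequences and using (2),
$$\Pr(\mathcal H,\ \Lambda\le e^{d/2})\le jH\,2^{j+Q+1}(8n_k)^{2Q}\Big(\frac{\sqrt e}8\Big)^d\le e^{-d}.$$

In the real run, each factor of $\Lambda$ has conditional mean $\exp(2d\|\mu\|^2/s^2)$. Since $s^2\ge288jH$,
$$\mathbf E\Lambda\le\exp(72jHd/s^2)\le e^{d/4}.$$
Markov's inequality gives $\Pr(\Lambda>e^{d/2})\le e^{-d/4}$, which proves (11).

Finally, sum (10) over $k$, and sum (11) over $k$, the workers and $t$. Since $Q\le N\le K$ and $\delta=\eta/(200N^2)$, condition (2) makes the total at most $0.1$. Outside these events, take $t=t_k$. No worker makes a $k$-hit up to and including iteration $t_k$, or in its first $J_k$ later sessions. This is the second statement. ∎
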